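# A Möbius ambiguity in calibration by correlation with unequal pixel noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A central camera can be calibrated from the correlations between its pixels, provided that correlation is a monotone function of angular distance. We determine how far this survives when each pixel has its own unknown noise level. We first construct isotropic random scenes in which two cameras, with any two prescribed fields of view, record frames with exactly the same distribution. The pixels must be spaced more widely than the finest detail of the scene. One camera is noise-free, and the other needs little noise: with correlation exponent 0.2, a 45° camera is imitated by an arbitrarily narrow one whose pixels err with probability below 0.2%. No statistic of independent frames separates them. We then classify the failures of correlation data, for smooth kernels and smooth calibrations of a connected open set of pixels. The pixel directions are determined up to isometry unless the kernel is a power of the chordal distance over the distances used. In that case they are determined exactly up to a Möbius transformation. For a noise-free circular camera with a power-law kernel, we find the exact interval of fields of view compatible with a given noise bound.

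**Index Terms**—intrinsic camera calibration, observability, natural image statistics, Möbius transformations, lower bounds

## 1 INTRODUCTION

To calibrate a central camera is to find the direction $s_i\in\mathbb S^2$ of each pixel. Nearby pixels see similar things, so the correlations between pixel signals carry information about these directions. This paper concerns the most delicate part of that information, the field of view.

*Calibration by correlation:* Grossmann et al. [2] recovered the directions from a known relation between similarity and distance. Censi and Scaramuzza [1] let the relation be unknown, and assumed only that
$$Y_{ij}=f(d(s_i,s_j))\tag{1}$$
for a monotone $f$, where $d$ is angular distance. Their Proposition 8 says that on the sphere, unlike in the plane, (1) determines the scale of a connected open set of pixels. They asked how much noise a given accuracy allows, and whether some statistic is better than correlation.

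*Ordinal embedding:* Uniqueness and error rates for the Euclidean version of (1) are studied in [3–5]. The strongest uniqueness theorem that we know on the sphere is due to Coda and Arias-Castro [6]. On a set with non-empty interior, a non-constant map that weakly preserves triplet comparisons of distances is orthogonal. These results need the similarities to be ordered as the distances are.

*Unequal pixels:* Independent noise multiplies a correlation by one factor for each of the two signals, as Spearman observed [7]. Vignetting and sensor variation make these factors differ between pixels, which changes the order of the similarities. Node-specific effects also occur in latent space models of networks, where an interaction with scale has been noted [8]. One might expect $n$ unknown factors to be harmless when there are $n(n-1)/2$ correlations.

*Power laws:* Natural images have approximately power-law statistics. The spectrum measured in [9] corresponds, up to an additive constant, to a correlation that decays with exponent about 0.2. Scale-invariant superpositions of random shapes are standard models of such images [10, 11].

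We borrow two ideas from physics. Power-law correlations transform by pointwise factors under Möbius maps [12]. Also, a Möbius-invariant Poisson process of discs generates fields with conformally covariant correlations; this is the model of Freivogel and Kleban [13] (see also [14]). Our scene is a two-colour version of their model with a cutoff.

*Contribution:* We prove the following.

1. In these scenes, pixel noise compensates exactly for any Möbius transformation of a finite set of pixels spaced beyond the cutoff. The whole distribution of a frame is preserved (Proposition 7).
2. For smooth calibrations of a connected open set, power laws are the only smooth kernels for which unequal noise creates an ambiguity, and Möbius maps are the only ambiguity (Proposition 9).
3. For a noise-free circular camera with a power-law kernel, the relation between an assumed noise bound and the uncertainty in the field of view has a closed form (Proposition 11).

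We know of no earlier version of these statements. The second extends the uniqueness results of [1, 6] to unknown noise levels, but it assumes smoothness, which [6] does not.

*Paper outline:* Section 2 sets up the problem. Section 3 constructs the indistinguishable cameras, and Section 4 classifies the symmetries. Section 5 gives quantitative bounds, including one for the noise-free model (1). The longer proofs are in Appendix A.

## 2 PROBLEM FORMULATION

Let $L$ be an isotropic random scene with correlation function $f$. Pixel $i$ reports $g_iL(s_i)$, with $g_i>0$, plus an offset and independent noise of variance $v_i$. For $i\ne j$ the correlation of two readings is
$$Y_{ij}=a_ia_j\,f(d(s_i,s_j)),\qquad a_i=\Big(1+\frac{v_i}{g_i^2\operatorname{Var}L}\Big)^{-1/2}.\tag{2}$$
We call $a_i$ the *attenuation*. Equation (2) also holds for a zero-mean scene with values $\pm1$ whose readings are flipped independently with probabilities $p_i<1/2$. In that case $a_i=1-2p_i$.

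**Problem 1.** From correlations of the form (2), with $f$ and the $a_i$ unknown, recover the directions $s_i$.

As in [1], the observability analysis uses a continuum of pixels. We label the pixels by their true directions, which form a connected open set $U\subset\mathbb S^2$. Correlations are available on an open set $\Omega\subset U\times U$ of pairs of distinct pixels. We assume that every $x\in U$ is the first member of some pair, and that
$$I=\{x\cdot y:(x,y)\in\Omega\}$$
is an interval. For example, $U$ may be a cap, and $\Omega$ all its pairs farther apart than a small threshold. It is convenient to write $f(d)=k(\cos d)$.

**Definition 2.** A *smooth solution* is a triple $(\varphi,\tilde k,\tilde a)$ with
$$Y(x,y)=\tilde a(x)\,\tilde a(y)\,\tilde k(\varphi x\cdot\varphi y)\qquad\text{on }\Omega .$$
Here $\varphi:U\to\mathbb S^2$ is a $C^\infty$ embedding and $\tilde a$ is any positive function. The kernel $\tilde k$ is $C^\infty$, with $\tilde k>0$ and $\tilde k'>0$, on an open interval containing the values that occur.

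We assume that the truth $(\mathrm{id},k,a)$ is a smooth solution. We call $k$ a *power law* with exponent $\eta>0$ if $k(t)=C(1-t)^{-\eta/2}$ on $I$. Equivalently, $k(x\cdot y)$ is proportional to $|x-y|^{-\eta}$, where $|x-y|$ is the chordal distance. The *field of view* of a cap is twice its angular radius, and lies in $(0,2\pi)$.

## 3 WHEN DO TWO CAMERAS RECORD THE SAME DATA?

*Möbius maps:* Let $\Lambda$ be a Lorentz transformation of $\mathbb R^{1,3}$ that preserves the future light cone. The equation
$$\Lambda(1,x)=\lambda_\varphi(x)^{-1}(1,\varphi x)$$
defines a Möbius map $\varphi$ of the sphere and its *magnification* $\lambda_\varphi>0$. All Möbius maps, of either orientation, arise this way [15]. Invariance of the Lorentz product gives
$$1-\varphi x\cdot\varphi y=\lambda_\varphi(x)\lambda_\varphi(y)\,(1-x\cdot y).\tag{3}$$
The function $1/\lambda_\varphi$ is affine in $x$, and it is constant only when $\varphi$ is an isometry.

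**Definition 3.** A *zoom* about an axis keeps the azimuth of each direction and multiplies $\tan(\theta/2)$ by a positive constant, where $\theta$ is the angle from the axis.

A zoom is a Möbius map, and it can take a cap to a concentric cap of any size. Put
$$Q(\Theta,\Theta')=\frac{\min\{\cos(\Theta/4),\cos(\Theta'/4)\}}{\max\{\cos(\Theta/4),\cos(\Theta'/4)\}}.$$

**Lemma 4.** *If a Möbius map takes a cap $U$ with field of view $\Theta$ onto a cap with field of view $\Theta'$, then $\inf_U\lambda_\varphi/\sup_U\lambda_\varphi\le Q(\Theta,\Theta')^2$. The zoom about the centre of $U$ attains equality.*

*Proof:* See Section A-1. □

*The scene:* Give the circles on the sphere the measure
$$d\mu=\frac{dc\,d\rho}{\sin^3\rho},$$
where $dc$ is area measure for the centre and $\rho\in(0,\pi/2)$ is the angular radius.

**Example 5.** Fix $\eta>0$ and a cutoff $\delta\in(0,\pi/2)$. Draw a Poisson process of circles with intensity $\frac{\eta}{4\pi}\mu$, restricted to $\rho\ge\delta$. Almost surely it is finite. Let $N(x)$ count the circles whose smaller cap contains $x$, and let $\epsilon$ be an independent fair sign. The *circle scene* with parameters $(\eta,\delta)$ is
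$$L(x)=\epsilon\,(-1)^{N(x)}.$$
This is a black and white pattern whose colour changes across every circle. Its law is rotation invariant. Each frame shows a fresh sample.

Define the increasing function
$$\sigma(\delta)=\tau\,e^{(\tau^2-1)/2},\qquad\tau=\tan(\delta/2).$$

**Proposition 6.** *The correlation function of the circle scene is continuous and strictly decreasing on $[0,\pi]$, with $f(0)=1$ and*
$$f(d)=\Big(\frac{\sigma(\delta)}{\sin(d/2)}\Big)^{\eta}\qquad\text{for } d\ge2\delta .$$

*Proof:* See Section A-2. □

A noise-free camera in this scene therefore satisfies (1) exactly. The scene is far from white noise: for $\eta=0.2$ and small $\delta$, pixels $2\delta$ apart have correlation about 0.79.

Write $\operatorname{sep}(S)$ for the smallest angular distance between two points of a finite set $S$.

**Proposition 7.** *Let $S=\{s_1,\dots,s_n\}$ with $n\ge3$, and let $\varphi$ be a Möbius map. Suppose that $2\delta\le\operatorname{sep}(S)$ and $2\delta'\le\operatorname{sep}(\varphi S)$. Consider two cameras:*

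- *the first has directions $s_i$ and flip probabilities $(1-a_i)/2$, and views the circle scene $(\eta,\delta)$;*
- *the second has directions $\varphi s_i$ and flip probabilities $(1-a_i')/2$, and views the circle scene $(\eta,\delta')$.*

*If $a_i,a_i'\in(0,1]$ satisfy*
$$a_i'=a_i\Big(\lambda_\varphi(s_i)\,\frac{\sigma(\delta)}{\sigma(\delta')}\Big)^{\eta/2}\qquad\text{for all }i,\tag{4}$$
*then the frames of the two cameras have the same distribution on $\{\pm1\}^n$.*

*Proof:* See Section A-2. □

**Corollary 8.** *Let $S$, with $n\ge3$, lie in a closed cap with field of view $\Theta$. Let $\varphi$ zoom this cap to any field of view $\Theta'$. Choose cutoffs as in Proposition 7, with $\sigma(\delta')=\sigma(\delta)\max_i\lambda_\varphi(s_i)$; this is possible for all small $\delta$. Then the noise-free camera $S$ has the same frame distribution as a camera $\varphi S$ whose flip probabilities are at most*
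$$p=\tfrac12\big(1-Q(\Theta,\Theta')^{\eta}\big).\tag{5}$$

*Proof:* Put $a_i=1$ in (4). Lemma 4 gives $Q^\eta\le a_i'\le1$. □

Suppose that $\Theta,\Theta'\le\pi$ and that $S$ contains two opposite points of the rim. The two cameras then have diameters $\Theta$ and $\Theta'$. Any estimator based on independent frames has the same law for both. For one of them it errs by at least $|\Theta-\Theta'|/2$ with probability at least $1/2$, however many frames it uses.

The bound (5) does not grow with the number of pixels. For $\eta=0.2$, $\Theta=45^\circ$ and every $\Theta'<\Theta$, it is below $0.002$.

*Variants:* The two cameras can view the same random scene, at the cost of more noise: take $\delta'=\delta$ in (4). Binary values are not essential either. Replace each scene by the centred Gaussian field with the same covariance, and let pixel $i$ report $a_iL(s_i)+\sqrt{1-a_i^2}\,z_i$, with independent standard normal $z_i$. By (3), (4) and Proposition 6, the two frames have equal covariance matrices, and hence equal laws.

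## 4 OBSERVABILITY ANALYSIS

*Isometries* are symmetries of Problem 1 for every kernel. So is *normalization*, which multiplies $a$ by a constant $c$ and $k$ by $c^{-2}$. For a power law, (3) shows that *Möbius maps* are symmetries too, since the attenuations absorb the magnification.

*Main result:* There are no other symmetries, and no other kernel has these extra ones.

**Proposition 9.** *Let $U$, $\Omega$ and the true solution $(\mathrm{id},k,a)$ be as in Section 2.*

- *If $k$ is not a power law, then in every smooth solution $\varphi$ is the restriction of an isometry.*
- *If $k(t)=C(1-t)^{-\eta/2}$ on $I$, then the smooth solutions are exactly those in which $\varphi$ is the restriction of a Möbius map and, for some $c>0$,*
$$\tilde a=c\,a\,\lambda_\varphi^{\eta/2},\qquad\tilde k(t)=c^{-2}C(1-t)^{-\eta/2}\tag{6}$$
*on the values that occur.*

*Proof:* See Section A-3. □

**Table 1:** Observability classes for smooth solutions

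| kernel on the distances used | attenuations | directions known up to | field of view |
|---|---|---|---|
| any | equal | isometry | observable |
| not a power law | unknown | isometry | observable |
| power law | unknown | Möbius map | unobservable |

The proposition shows how to remove the ambiguity. One way is to include distances at which the power law fails, such as those below the cutoff in Example 5. Another is to measure a few attenuations.

**Corollary 10.** *In the power-law case, suppose that the attenuations are known, up to a common factor, on a set $P\subset U$. The smooth solutions have unique directions up to isometry if and only if $P$ does not lie on a circle. Thus four suitable pixels suffice, and three never do.*

*Proof:* By (6), the extra condition says that the affine function $1/\lambda_\varphi$ is constant on $P$. If $P$ lies in no plane, the function is constant everywhere. If $P$ lies on a circle, every zoom about the axis of that circle meets the condition. □

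Knowing only that the lens is radially symmetric does not remove the ambiguity, because a zoom about the optical axis preserves that symmetry.

## 5 HOW MUCH NOISE CAN BE TOLERATED?

*Exact correlations:* A bound on the noise restricts the Möbius map. For a circular camera the restriction can be computed.

**Proposition 11.** *Let $U$ be a cap with field of view $\Theta$, let $a\equiv1$, and let $k$ be a power law with exponent $\eta$. Fix $p\in[0,1/2)$. There is a smooth solution with $1-2p\le\tilde a\le1$ and field of view $\Theta'$ if and only if*
$$\Big|\log\frac{\cos(\Theta'/4)}{\cos(\Theta/4)}\Big|\le\frac1\eta\log\frac1{1-2p}.\tag{7}$$

*Proof:* By Proposition 9, $\varphi$ is Möbius and $\tilde a=c\lambda_\varphi^{\eta/2}$. A suitable $c$ exists exactly when $(\inf\lambda_\varphi/\sup\lambda_\varphi)^{\eta/2}\ge1-2p$. By Lemma 4, the largest value of the left side for a given $\Theta'$ is $Q(\Theta,\Theta')^\eta$. □

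To leading order in small angles and small $p$, (7) reads $|\Theta'^2-\Theta^2|\le64p/\eta$. A noise bound of about $\eta\Theta^2/64$ thus leaves no positive lower limit on the field of view.

Corollary 8 realizes every $\Theta'$ in (7) with identical frame distributions. In that setting, no other statistic of the frames can exclude any of these values.

*Approximate power laws:* Near the exceptional case, the uniqueness in Proposition 9 is fragile. Write the kernel as a function $g(\ell)$ of chordal distance.

**Proposition 12.** *Let the pixels lie in a cap with field of view $\Theta$, and put $K=1/\cos(\Theta/4)$. Suppose that $g$ is positive and $C^1$, with*
$$|\ell g'(\ell)/g(\ell)+\eta|\le\omega<\eta,$$
*on an interval containing every $\ell$ within a factor $K$ of a chord used. Then the camera zoomed to any $\Theta'<\Theta$ has a decreasing kernel and positive attenuations that give similarities $\tilde Y$ with*
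$$|\log(\tilde Y/Y)|\le\omega\log K .$$

*Proof:* Let $\lambda$ be the magnification of the zoom, and let $\lambda_0$ be the geometric mean of its extreme values on the cap. Set $\tilde g(\ell)=g(\ell/\lambda_0)$ and $\tilde a=a(\lambda/\lambda_0)^{\eta/2}$.

For a pair with chord $\ell$, put $s=\sqrt{\lambda(x)\lambda(y)}/\lambda_0$. Lemma 4 gives $1/K\le s\le K$. By (3),
$$\log(\tilde Y/Y)=\eta\log s+\log g(s\ell)-\log g(\ell),$$
which has absolute value at most $\omega|\log s|$. □

For $\Theta=45^\circ$ and $\omega=0.05$, a relative error of 0.1% in the correlations is enough to hide any reduction of the field of view.

*Finitely many noise-free frames:* The construction also gives a lower bound within the original model (1).

**Proposition 13.** *In Corollary 8, assume also that $\Theta'\ne\Theta$ and $4\delta'\le\operatorname{sep}(\varphi S)$, and make both cameras noise-free. If a test based on $T$ independent frames identifies each camera with probability at least $3/4$, then*
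$$T\ge\frac{2^\eta-1}{8np^2},$$
*with $p$ given by (5).*

*Proof:* See Section A-4. □

For fixed $\eta$ and small $\Theta$, telling $\Theta$ from $\Theta/2$ in these scenes therefore takes $\Omega(1/(n\Theta^4))$ frames, whatever statistic is used.

## 6 CONCLUSIONS

For smooth calibrations, the observability of scale on the sphere survives unknown pixel noise with one exception. The exception is a power-law kernel, which is a standard idealization of natural scenes. There the ambiguity grows from the three-parameter group of isometries to the six-parameter Möbius group. In the circle scenes and their Gaussian counterparts, it applies to all statistics of independent frames.

*Future work:* We do not prove matching upper bounds for Propositions 12 and 13. The classification assumes smoothness and a continuum of pixels, and a version for finitely many pixels remains open. Our examples do not cover methods that follow motion between consecutive frames. Real scenes need not obey an exact power law, and their higher-order statistics need not be Möbius covariant. How much these departures reveal about the field of view is an empirical question.

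## APPENDIX A: PROOFS

### A-1 Proof of Lemma 4

Composing with isometries does not change the set of magnifications. We may therefore assume that both caps are centred at the north pole and that $\varphi$ preserves orientation.

Use the stereographic coordinate $z$, with $|z|=\tan(\theta/2)$ and length element $2|dz|/(1+|z|^2)$. The caps are discs of radii $\kappa=\tan(\Theta/4)$ and $\kappa'=\tan(\Theta'/4)$. So $\varphi(\kappa u)=\kappa'M(u)$ for an automorphism $M$ of the unit disc. Since $|M'(u)|=(1-|M(u)|^2)/(1-|u|^2)$,
$$\lambda_\varphi=\frac{\kappa'}{\kappa}\cdot\frac{\psi_{\kappa'}(|M(u)|)}{\psi_\kappa(|u|)},\qquad\psi_\kappa(s)=\frac{1-s^2}{1+\kappa^2s^2}.$$
We have $\psi_\kappa\le1=\psi_\kappa(0)$. Hence $\lambda_\varphi\le\kappa'/\kappa$ at $u=0$, and $\lambda_\varphi\ge\kappa'/\kappa$ where $M(u)=0$.

The mean of $\lambda_\varphi$ on the rim is the ratio of the two perimeters:
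$$\frac{\sin(\Theta'/2)}{\sin(\Theta/2)}=\frac{\kappa'}{\kappa}\cdot\frac{\cos^2(\Theta'/4)}{\cos^2(\Theta/4)}.$$
Thus $[\inf\lambda_\varphi,\sup\lambda_\varphi]$ contains both this number and $\kappa'/\kappa$, which proves the inequality. For $M(u)=u$, the magnification varies monotonically with $|u|$ between these two values. □

### A-2 Proofs of Propositions 6 and 7

*Invariance of $\mu$.* Associate with a circle the pair of unit spacelike vectors $\pm\nu$, where $\nu=(\cos\rho,c)/\sin\rho$. A point $x$ lies on the circle exactly when $(1,x)$ is Lorentz-orthogonal to $\nu$. So a Möbius map acts on circles by $\nu\mapsto\Lambda\nu$.

Write $\nu=(\sinh\zeta,\,c\cosh\zeta)$. The Lorentz-invariant volume on the unit spacelike hyperboloid is $\cosh^2\zeta\,d\zeta\,dc$. Since $\cosh\zeta=1/\sin\rho$ and $|d\zeta|=d\rho/\sin\rho$, this volume is $\mu$. Hence $\mu$ is Möbius invariant.

*Decomposing a frame.* Almost every circle splits $S$ into an unordered partition $P$ with two sides, one of which may be empty. Let $w^S_\delta(P)$ be the measure of the circles of radius at least $\delta$ that induce $P$. Fix a sign vector $\chi_P$ that is $+1$ on one side and $-1$ on the other.

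Each such circle multiplies the frame by $\pm\chi_P$, and the fair sign absorbs the $\pm$. The noise-free frame therefore has the law of
$$\epsilon\prod_P\chi_P^{N_P},\tag{8}$$
where the $N_P$ are independent Poisson variables, independent of $\epsilon$, and
$$\mathbb E(-1)^{N_P}=\exp\Big(-\frac{\eta}{2\pi}w^S_\delta(P)\Big).$$
The partition with an empty side can be omitted.

*Partitions with at least two pixels on each side.* Let $2\delta\le\operatorname{sep}(S)$. A circle of radius below $\delta$ encloses at most one pixel, so it cannot induce such a partition. The weight is then the measure of all circles that induce the partition. It does not depend on the cutoff, and it is Möbius invariant.

*Partitions that isolate one pixel.* Write $w^S_\delta(i)$ for the weight of the partition that isolates $s_i$. Since $n\ge3$, a circle of radius below $\operatorname{sep}(S)/2$ induces it exactly when it encloses $s_i$. For $\delta_1<\delta_2\le\operatorname{sep}(S)/2$, this gives
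$$w^S_{\delta_1}(i)-w^S_{\delta_2}(i)=\int_{\delta_1}^{\delta_2}\frac{2\pi(1-\cos\rho)}{\sin^3\rho}\,d\rho=\pi\log\frac{\sigma(\delta_2)}{\sigma(\delta_1)}.\tag{9}$$
So $u_i(S)=w^S_\delta(i)+\pi\log\sigma(\delta)$ does not depend on $\delta\le\operatorname{sep}(S)/2$. With $\lambda_i=\lambda_\varphi(s_i)$, we claim that
$$u_i(\varphi S)=u_i(S)+\pi\log\lambda_i.\tag{10}$$

The map $\varphi$ takes the circles isolating $s_i$ onto those isolating $\varphi s_i$, and it preserves $\mu$. It is bi-Lipschitz, so a circle is small exactly when its image is. A small isolating circle encloses $s_i$. The ratio of its image's radius to its own therefore tends uniformly to $\lambda_i$ as it shrinks. For each $\varepsilon\in(0,1)$ and all small $\delta$, it follows that
$$w^S_{(1+\varepsilon)\delta}(i)\le w^{\varphi S}_{\lambda_i\delta}(i)\le w^S_{(1-\varepsilon)\delta}(i).$$
The ratio $\sigma(\delta)/\delta$ has a positive limit at $0$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (10).

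*Proof of Proposition 7.* In (8), the factors with at least two pixels on each side have the same joint law for both cameras. The remaining factors multiply the pixels by independent signs. The mean of the sign at pixel $i$ is
$$m_i=\sigma(\delta)^{\eta/2}e^{-\eta u_i(S)/2\pi}$$
for the first camera. By (10), for the second it is
$$m_i'=\big(\sigma(\delta')/\lambda_i\big)^{\eta/2}e^{-\eta u_i(S)/2\pi}.$$
Pixel noise multiplies these signs by further independent signs with means $a_i$ and $a_i'$. Equation (4) says that $a_im_i=a_i'm_i'$. The law of a sign is determined by its mean, so the frames have the same law. □

*Proof of Proposition 6.* We have $f(d)=\exp(-\eta W_\delta(d)/2\pi)$, where $W_\delta(d)$ is the measure of the circles of radius at least $\delta$ that separate two points $x,y$ at distance $d$.

For a given radius $\rho$, the centres of these circles fill the symmetric difference of the caps of radius $\rho$ about $x$ and $y$. Its area is continuous and nondecreasing in $d$, vanishes at $d=0$, and increases strictly for $d<2\rho$. Integrating over $\rho\in[\delta,\pi/2)$ proves the qualitative claims.

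As in (9), $W_\delta(d)+2\pi\log\sigma(\delta)$ does not depend on $\delta\le d/2$. Add a third point and take $\delta$ small. The quantity is then $u_x+u_y$. By (3) and (10),
$$W_\delta(d)+2\pi\log\sigma(\delta)-2\pi\log\sin(d/2)$$
is unchanged when a Möbius map is applied to the pair. Möbius maps act transitively on pairs of distinct points, so this expression is an absolute constant. At $d=\pi$ and $\delta\to\pi/2$ all three terms tend to zero. The constant is zero, and the formula for $f$ follows. □

### A-3 Proof of Proposition 9

Rotating a second solution leaves its similarities unchanged. Pulled back to $U$, such a rotation becomes a vector field that satisfies a linear equation. We solve that equation first.

**Lemma A-1.** *Let $h$ be smooth and positive on a neighbourhood of $I$. Let $\xi$ be a smooth tangent field and $\beta$ a smooth function on $U$, with*
$$\xi(x)\cdot y+x\cdot\xi(y)=h(x\cdot y)\big(\beta(x)+\beta(y)\big)\qquad\text{on }\Omega.\tag{11}$$
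*Then $\xi(x)=Bx+v-(v\cdot x)x$ for a skew matrix $B$ and a vector $v$. If $v\ne0$, then $h(t)$ is a constant multiple of $1-t$ on $I$.*

The fields of this form are the conformal vector fields of the whole sphere. In a stereographic coordinate they are the fields $q(z)\partial_z$, with $q$ a complex polynomial of degree at most two.

*Proof.* **Step 1: the local solutions form a finite-dimensional space.** Fix $x_0\in U$. Choose open caps $N\ni x_0$ and $N'$ with $N\times N'\subset\Omega$. For $y\in N'$, consider the linear form
$$(w,\gamma)\mapsto w\cdot y-\gamma\,h(x_0\cdot y)\qquad\text{on }T_{x_0}\mathbb S^2\oplus\mathbb R.$$
Suppose that all these forms vanish at $(w,\gamma)$. Then $w\cdot y$ is constant on an arc of a circle centred at $x_0$, which forces $w=0$. Since $h>0$, also $\gamma=0$.

Hence three points $y_1,y_2,y_3\in N'$ give a basis of forms. After shrinking $N$, they do so with any $x\in N$ in place of $x_0$.

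Let $V$ be the space of smooth pairs $(\xi_1,\beta_1)$ on $N$ for which some smooth pair $(\xi_2,\beta_2)$ on $N'$ satisfies
$$\xi_1(x)\cdot y+x\cdot\xi_2(y)=h(x\cdot y)\big(\beta_1(x)+\beta_2(y)\big)\qquad\text{on }N\times N'.\tag{12}$$
Both fields are required to be tangent. The values of $(\xi_2,\beta_2)$ at $y_1,y_2,y_3$ determine $(\xi_1,\beta_1)$ linearly. Thus $\dim V\le9$.

For a skew matrix $A$, let $D_A$ denote differentiation along the field $x\mapsto Ax$. Differentiate (12) along $(Ax,Ay)$, which leaves $x\cdot y$ fixed. The result is (12) again, with each pair replaced by $(D_A\xi_j-A\xi_j,\ D_A\beta_j)$. The new fields are tangent.

Let $E$ be the span of the functions $\beta_1$ and the Cartesian components of $\xi_1$, over all pairs in $V$. We have shown that $E$ is finite-dimensional and invariant under every $D_A$.

**Step 2: the solutions extend analytically to the sphere.** The map $A\mapsto-D_A$ is a representation of $\mathfrak{so}(3)$ on $E$. A finite-dimensional representation of a Lie algebra integrates to its simply connected group [16]. So there is a representation $\Pi$ of $\mathrm{SU}(2)$ on $E$ with $\Pi(\exp A)=e^{-D_A}$.

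For $g\in E$, define a real-analytic function on $\mathrm{SU}(2)$ by
$$\hat g(G)=\big(\Pi(G^{-1})g\big)(x_0).$$
For small $A$, the function $s\mapsto(e^{(1-s)D_A}g)(e^{sA}x_0)$ has zero derivative on $[0,1]$. Therefore $\hat g(\exp A)=g(e^Ax_0)$.

If $Ax_0=0$, every function in the range of $D_A$ vanishes at $x_0$. Hence $\hat g(G\exp A)=\hat g(G)$. These elements $\exp A$ form the whole stabilizer of $x_0$ in $\mathrm{SU}(2)$, which is a circle. So $\hat g$ descends to a real-analytic function on $\mathbb S^2$ that agrees with $g$ near $x_0$.

Near each point of $U$, then, $(\xi,\beta)$ agrees with a real-analytic pair defined on the whole sphere. By the identity theorem, this extension is unique and is the same for nearby points. Since $U$ is connected, one extension serves for all of $U$. We keep the names $\xi$ and $\beta$ for it. The identity $\xi(x)\cdot x=0$ extends as well.

**Step 3: the extension is conformal.** On $\mathbb S^2\times\mathbb S^2$ put
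$$H(x,y)=\xi(x)\cdot y+x\cdot\xi(y)=-(\xi(x)-\xi(y))\cdot(x-y).$$
For a unit tangent vector $e$ at $x$, let $r(x,e)=e\cdot D\xi(x)e$. As $y\to x$ in the direction $e$, we have $H(x,y)/|x-y|^2\to-r(x,e)$.

If $\beta\equiv0$, then $H$ vanishes on $\Omega$, and hence everywhere. So $r\equiv0$ and $\xi$ is a rotation field $Bx$.

Now suppose that $\beta\not\equiv0$. By (11), the identity
$$H(x,y)\big(\beta(Rx)+\beta(Ry)\big)=H(Rx,Ry)\big(\beta(x)+\beta(y)\big)$$
holds whenever $(x,y)$ and $(Rx,Ry)$ both lie in $\Omega$. Such triples form a non-empty open subset of the connected analytic manifold $\mathbb S^2\times\mathbb S^2\times\mathrm{SO}(3)$. The identity therefore holds everywhere.

We can now let $y\to x$, even if $\Omega$ contains no close pairs. This gives
$$r(x,e)\,\beta(Rx)=r(Rx,Re)\,\beta(x).$$
Fix $(x,e)$ with $\beta(x)\ne0$. Rotations act transitively on unit tangent vectors, so there is a constant $c_0$ with $r(x',e')=c_0\beta(x')$ for all $(x',e')$. In particular $r$ does not depend on the direction, which means that $\xi$ is conformal. Thus $\xi(x)=Bx+v-(v\cdot x)x$.

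For this field, direct calculation gives
$$r(x,e)=-v\cdot x,\qquad H(x,y)=(1-x\cdot y)(v\cdot x+v\cdot y).$$
Hence $H(x,y)=-c_0(1-x\cdot y)(\beta(x)+\beta(y))$. The analytic function $\beta(x)+\beta(y)$ is nonzero on a dense subset of $\Omega$. Comparison with (11) gives $h(t)=-c_0(1-t)$ on $I$. □

*Reduction to the lemma.* Let $(\varphi,\tilde k,\tilde a)$ be a smooth solution. Put $F=\log k$, $\tilde F=\log\tilde k$ and $b=\log(a/\tilde a)$. Then
$$\tilde F(\varphi x\cdot\varphi y)=F(x\cdot y)+b(x)+b(y)\qquad\text{on }\Omega.\tag{13}$$
Fixing a partner $y$ of any pixel shows that $b$ is smooth.

For a skew matrix $A$, define $\xi_A(x)=D\varphi(x)^{-1}A\varphi(x)$. The left side of (13) has zero derivative along $(\xi_A(x),\xi_A(y))$. So $\xi_A$ satisfies (11), with $h=1/F'$ and $\beta=-Db\,\xi_A$. By Lemma A-1, each $\xi_A$ is the restriction of a conformal field of the sphere.

*The map is conformal.* Fix $x\in U$ and choose $A\ne0$ with $A\varphi(x)=0$. Then $\xi_A(x)=0$, and the linearization of $\xi_A$ at $x$ is
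$$J=D\varphi(x)^{-1}A\,D\varphi(x).$$
Its trace is zero, and its symmetric part is scalar because $\xi_A$ is conformal. So $J$ is skew.

On their tangent planes, $J$ and $A$ are conjugate nonzero skew operators. They are therefore the same positive multiple of a quarter turn, for suitable orientations. Thus $D\varphi(x)$ intertwines two quarter turns and is a similarity.

*The map is Möbius.* Since $U$ is connected, we may compose with a reflection and assume that $\varphi$ is holomorphic. Use stereographic coordinates, with $w=\varphi(z)$. The rotation fields span $\partial_w$, $w\partial_w$ and $w^2\partial_w$ over $\mathbb C$. Their pullbacks are conformal fields of the sphere, so
$$1/\varphi',\qquad\varphi/\varphi',\qquad\varphi^2/\varphi'$$
are polynomials of degree at most two. Hence $\varphi$ is rational, and its pointwise square has degree at most two. So $\varphi$ has degree one and is Möbius.

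*The kernel.* Suppose that $v=0$ for every $\xi_A$. The injective linear map $A\mapsto\xi_A$ then has all rotation fields as its image. Each $\xi_A$ preserves the pulled-back metric, which is $\lambda_\varphi^2$ times the round metric. So $\lambda_\varphi$ is constant and $\varphi$ is an isometry.

If $\varphi$ is not an isometry, Lemma A-1 therefore gives $F'(t)=\eta/(2(1-t))$ on $I$ for some $\eta>0$. Since $I$ is an interval, $k$ is a power law. This proves the first assertion.

*The attenuations.* Let $k(t)=C(1-t)^{-\eta/2}$. Put $\alpha=a\lambda_\varphi^{\eta/2}/\tilde a$, which is smooth, and $\tilde t=\varphi x\cdot\varphi y$. By (3),
$$\tilde k(\tilde t)\,(1-\tilde t)^{\eta/2}=C\,\alpha(x)\alpha(y).$$
The left side does not change when $\varphi x$ rotates about $\varphi y$. So the gradient of $\alpha\circ\varphi^{-1}$ at $\varphi x$ is orthogonal to $\varphi y\times\varphi x$ for an open set of $y$. These vectors span the tangent plane. Hence $\alpha$ is constant, which gives (6).

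Conversely, by (3), every Möbius map together with (6) is a smooth solution. □

### A-4 Proof of Proposition 13

Use the decomposition (8). The two noise-free frames are the same function of independent variables. The laws of these variables differ only for the $n$ single-pixel signs. Their means satisfy $m_i=a_i'm_i'$, with $0\le1-a_i'\le2p$.

The ratio $\sigma(\delta)/\delta$ is increasing. Since $4\delta'\le\operatorname{sep}(\varphi S)$, equation (9) gives
$$w^{\varphi S}_{\delta'}(i)\ge\pi\log\frac{\sigma(2\delta')}{\sigma(\delta')}\ge\pi\log2,$$
and so $m_i'^2\le2^{-\eta}$. The $\chi^2$ divergence between the two signs at pixel $i$ is
$$\frac{(m_i-m_i')^2}{1-m_i'^2}\le\frac{4p^2}{2^\eta-1}.$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence, adds over independent variables, and does not increase under a function. For $T$ frames it is therefore at most $4nTp^2/(2^\eta-1)$.

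A test with both error probabilities at most $1/4$ requires total variation distance at least $1/2$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [17] then requires $\mathrm{KL}\ge1/2$, which is the stated bound. □
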